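\documentclass[12pt,a4paper]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[A short proof of exponential storage capacity]{A short proof of the
exponential storage capacity of an associative memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary: 82C32, 60K35, Secondary: 68T05, 92B20}

\keywords{Associative memory, Hopfield model, storage capacity, truncation,
exponential inequalities}

\begin{abstract}
Demircigil, Heusel, L\"owe, Upgang and Vermet \cite{DHLUV} showed that a
Hopfield model with exponential interaction stores exponentially many random
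patterns and repairs a positive fraction of random errors in all of them
simultaneously. We give a one-page proof of their theorem, for the whole range
of parameters. It consists of a truncation and two applications of Markov's
inequality, and it yields an explicit bound on the probability of an error.
\end{abstract}

\maketitle

\section{Introduction}

An associative memory is a network that reconstructs a stored message from a
damaged copy. In the model of Hopfield \cite{Hopfield} the network has $N$
neurons with values $\pm1$, and the messages, or patterns, are vectors
$\xi^1,\ldots,\xi^M\in\{-1,+1\}^N$. Throughout this note their coordinates are
independent and satisfy
$$
\P(\xi_i^\mu=1)=\P(\xi_i^\mu=-1)=\tfrac12 .
$$
The storage capacity measures how fast $M$ may grow with $N$ before retrieval
breaks down. Hopfield's network can handle a number of patterns of order
$N/\log N$ if retrieval has to be exact \cite{MPRV}, and of order $N$ if a
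small proportion of wrong bits is accepted \cite{Newman}.

To go beyond these orders, Krotov and Hopfield \cite{KH} let neuron $i$ of a
configuration $\sigma\in\{-1,+1\}^N$ be updated to
\begin{equation}\label{dyn}
T_i(\sigma):=\sgn\Bigl[\sum_{\nu=1}^M\Bigl(
F\bigl(\xi_i^\nu+\sum_{j\ne i}\xi_j^\nu\sigma_j\bigr)
-F\bigl(-\xi_i^\nu+\sum_{j\ne i}\xi_j^\nu\sigma_j\bigr)\Bigr)\Bigr],
\end{equation}
where the interaction function $F$ is at our disposal. The choice $F(x)=x^2$
gives back the classical network, and higher powers lead to capacities that are
polynomial in $N$. Demircigil, Heusel, L\"owe, Upgang and Vermet \cite{DHLUV}
discovered that $F(x)=e^x$ makes the capacity exponential. Their work was
followed by a version with continuous neurons \cite{Ramsauer} and, more
recently, by higher-order models for sparse patterns \cite{LV}.

The purpose of this note is to give a short proof of the main theorem of
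\cite{DHLUV}. To state it, let
$$
I(x):=\tfrac12\bigl((1+x)\log(1+x)+(1-x)\log(1-x)\bigr),\qquad 0\le x\le1 .
$$
This function is continuous and increases from $I(0)=0$ to $I(1)=\log2$. We
call a random configuration $\wt\xi^\mu$ a \emph{$\varrho$-corrupted copy} of
$\xi^\mu$ if it differs from $\xi^\mu$ in at most $\varrho N$ coordinates and
the pair $(\xi^\mu,\wt\xi^\mu)$ is independent of $(\xi^\nu)_{\nu\ne\mu}$.

\begin{theorem}\label{main}
Let $F(x)=e^x$ in \eqref{dyn}, and fix $\varrho\in[0,1/2)$ and
$$
0<\alpha<\frac{I(1-2\varrho)}{2}.
$$
Let $M\le e^{\alpha N}+1$, and for each $\mu$ let $\wt\xi^\mu$ be a
$\varrho$-corrupted copy of $\xi^\mu$. Then
$$
\P\bigl(\exists\mu\;\exists i:\ T_i(\wt\xi^\mu)\ne\xi_i^\mu\bigr)\to0
\qquad\text{as }N\to\infty .
$$
More precisely, if $b\in(0,1-2\varrho)$ satisfies $I(b)>2\alpha$, this
probability is at most $3M^2e^{-NI(b)}$ whenever
\begin{equation}\label{large}
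(1-2\varrho-b)N\ge2+\log N .
\end{equation}
\end{theorem}

\begin{rem}
In \cite{DHLUV} the copy $\wt\xi^\mu$ is uniformly distributed on the Hamming
sphere of radius $\varrho N$ around $\xi^\mu$. This is a $\varrho$-corrupted
copy, and so is a uniform point of the Hamming ball. The case $\varrho=0$ says
that for every $\alpha<\log(2)/2$ all patterns are fixed points, with
probability tending to one.
\end{rem}

\begin{rem}
The neurons may also be updated one after another in a fixed order. As long as
no mistake has been made, the state after $k$ updates is $\wt\xi^\mu$ with $k$
prescribed coordinates reset to those of $\xi^\mu$. This is again a
$\varrho$-corrupted copy. Hence one sweep retrieves every pattern, except on an
event of probability at most $3NM^2e^{-NI(b)}$.
\end{rem}

As in \cite{DHLUV}, we compare the signal of the pattern to be retrieved with
the noise created by the other patterns, and take a union bound over $\mu$. The
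difficulty lies in the noise, a sum of exponentially many terms of very
different sizes. In \cite{DHLUV} one conditions on the set of patterns whose
overlap with the input exceeds a level $\beta N$, and splits a binomial sum
over the size of this set. This requires upper and lower large deviation
bounds. Lucibello and M\'ezard \cite{LM} observed, for the continuous model,
that the noise is the partition function of a random energy model. They treat
all patterns at once by invoking the large deviation principle for its free
energy from \cite{FFM}. For binary neurons, Albanese, Alessandrelli, Barra and
Sollich \cite{AABS} have a short computation, which however replaces the noise
by a Gaussian variable.

Our argument uses a single cutoff, placed just below the signal. With high
probability no noise term reaches the cutoff. Measured in units of the cutoff,
the truncated terms are independent, lie in $[0,1]$, and have a sum of
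expectation at most $1$. Such a sum exceeds $N$ with probability at most
$e\,2^{-N}$, which is small enough for the union bound.

The tools are classical. Truncation followed by an exponential Markov
inequality is the method of Fuk and Nagaev \cite{FN}. The chord bound for the
exponential of a bounded variable is used by Hoeffding \cite{Hoeffding}, and
the estimate $\min\{1,x\}\le x^b$ is familiar from Gallager's proof of the
coding theorem \cite{Gallager}. The inequality $I(x)\le x^2$ also occurs in
\cite{DHLUV}. What we add is the observation that this inequality already
bounds the expectation of the truncated noise for all admissible $\alpha$ and
$\varrho$. No result of these papers is assumed below.

\begin{rem}
The new proof also closes a gap in the arXiv version of \cite{DHLUV}. There,
each noise term below the level $\beta N$ is estimated by $e^{\beta N}$, with
$\beta$ slightly smaller than the solution $\beta_o$ of $I(\beta_o)=\alpha$.
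This makes it necessary that $\alpha+\beta<1-2\varrho$, and the verification of
that inequality substitutes $I(\alpha)$ for $\beta_o$. For $\varrho=0$ and
$\alpha=1/3$ the inequality fails, because $I(2/3)<1/4$ forces $\beta>2/3$. We
need no condition of this kind, so the theorem holds as it was stated.
\end{rem}

Section \ref{sec:proof} contains the proof of Theorem \ref{main}.

\section{Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $I$ is continuous, there is $b\in(0,1-2\varrho)$ with $I(b)>2\alpha$. For
any such $b$, condition \eqref{large} holds for all large $N$, and
$3M^2e^{-NI(b)}\le12e^{(2\alpha-I(b))N}\to0$. It is therefore enough to prove
the explicit bound. Fix $\mu$ and write
$$
\sigma:=\wt\xi^\mu,\qquad S_\nu:=\sum_{j=1}^N\xi_j^\nu\sigma_j,\qquad
Y_\nu:=\min\{1,e^{S_\nu-bN}\}.
$$

We first compare signal and noise. As
$e^{\xi_i^\nu}-e^{-\xi_i^\nu}=(e-e^{-1})\xi_i^\nu$, the rule \eqref{dyn} reads
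$$
T_i(\sigma)=\sgn\sum_{\nu=1}^M\xi_i^\nu\,e^{S_\nu-\xi_i^\nu\sigma_i}.
$$
The summand with $\nu=\mu$ has the sign $\xi_i^\mu$ and modulus at least
$e^{(1-2\varrho)N-1}$. Suppose that $S_\nu<bN$ for all $\nu\ne\mu$ and that
$\sum_{\nu\ne\mu}Y_\nu<N$. Then, by \eqref{large}, the moduli of the other
summands add up to at most
$$
\sum_{\nu\ne\mu}e^{S_\nu+1}=e^{bN+1}\sum_{\nu\ne\mu}Y_\nu
<Ne^{bN+1}\le e^{(1-2\varrho)N-1},
$$
so that $T_i(\sigma)=\xi_i^\mu$ for every $i$. Consequently
\begin{equation}\label{split}
\P\bigl(\exists i:\ T_i(\sigma)\ne\xi_i^\mu\bigr)
\le\sum_{\nu\ne\mu}\P(S_\nu\ge bN)
+\P\Bigl(\sum_{\nu\ne\mu}Y_\nu\ge N\Bigr).
\end{equation}

Because $\sigma$ is independent of $(\xi^\nu)_{\nu\ne\mu}$, the products
$\xi_j^\nu\sigma_j$ with $\nu\ne\mu$ and $1\le j\le N$ are independent fair
signs. Hence the $S_\nu$, $\nu\ne\mu$, are independent, and for real $t$
\begin{equation}\label{mgf}
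\E\,e^{t(S_\nu-bN)}=\bigl(e^{-tb}\cosh t\bigr)^N .
\end{equation}
We use this identity once for each term in \eqref{split}.

For the first term take $t=\artanh b=\frac12\log\frac{1+b}{1-b}$. Then
$\cosh t=(1-b^2)^{-1/2}$ and $tb-\log\cosh t=I(b)$, so Markov's inequality
gives
\begin{equation}\label{first}
\P(S_\nu\ge bN)\le e^{-NI(b)} .
\end{equation}

For the second term take $t=b$. From $\log(1\pm b)\le\pm b$ we get
$I(b)\le b^2$, and thus $\alpha<b^2/2$. Since $\min\{1,x\}\le x^b$ for $x\ge0$
and $\cosh b\le e^{b^2/2}$, it follows that
$$
\E\,Y_\nu\le\E\,e^{b(S_\nu-bN)}\le e^{-b^2N/2}\le e^{-\alpha N}.
$$
By convexity, $2^y\le1+y$ for $y\in[0,1]$. Markov's inequality, independence
and $M-1\le e^{\alpha N}$ now yield
\begin{equation}\label{second}
\P\Bigl(\sum_{\nu\ne\mu}Y_\nu\ge N\Bigr)
\le2^{-N}\prod_{\nu\ne\mu}\E\,2^{Y_\nu}
\le2^{-N}\bigl(1+e^{-\alpha N}\bigr)^{M-1}\le e\,2^{-N}.
\end{equation}

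Finally, insert \eqref{first} and \eqref{second} into \eqref{split} and sum
over $\mu$. As $I(b)\le\log2$, we obtain
\[
\P\bigl(\exists\mu\;\exists i:\ T_i(\wt\xi^\mu)\ne\xi_i^\mu\bigr)
\le M(M-1+e)\,e^{-NI(b)}\le3M^2e^{-NI(b)} .\qedhere
\]
\end{proof}

\end{document}
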